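# On the lifespan of topological features under the disjunctive regularization of mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sufficiently small parameter $t$, the disjunctive regularization of a mathematical program with complementarity constraints (MPCC) is known to reproduce nondegenerate C-stationary points together with their indices. We ask which part of the topology of the lower level sets is left at a prescribed $t>0$. Let the objective be convex and the constraints affine with gradients of norm at most $\Lambda$, and let a lower level set lie in a ball of radius $R$. We prove that its $q$-dimensional cycles become boundaries as soon as
$$t\ \ge\ \frac{\Gamma\left(\frac{q+1}{2}\right)}{\sqrt{\pi}\,\Gamma\left(\frac q2+1\right)}\,\Lambda R .$$
This threshold depends neither on the dimension nor on the number $\kappa$ of constraints. It suffices to bound the half-differences of complementary gradients by $\Lambda$, and the constant is then optimal for every $q$. The same holds for the Scholtes regularization with parameter $t^2$. For nonlinear data, the degree is shifted by a bound on the quadratic index. As a consequence, we obtain a sharp limit for the range of $t$ in which the linear independence constraint qualification can be inherited. In the convex case, we further show that at most $2(4\kappa)^{32\Lambda^2R^2/t^2}$ independent classes survive in all degrees together. This exponent is optimal up to a constant factor.

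**MSC-classification:** 90C33, 90C26, 55N31

## 1 Introduction

This paper concerns mathematical programs with complementarity constraints,
$$\text{MPCC}:\quad \min_x\ f(x)\quad\text{s.t.}\quad x\in M,$$
$$M=\left\{x\in\mathbb R^n \,\middle|\, \min\{F_{1,j}(x),F_{2,j}(x)\}=0,\ j=1,\dots,\kappa\right\},$$
where $f$ and all $F_{i,j}$ belong to $C^2(\mathbb R^n,\mathbb R)$. The classical regularization $\mathrm S(t)$ of Scholtes (2001) minimizes $f$ on
$$M^{\mathrm S(t)}=\left\{x \,\middle|\, F_{1,j}(x)F_{2,j}(x)\le t,\ F_{1,j}(x)\ge0,\ F_{2,j}(x)\ge0,\ j=1,\dots,\kappa\right\}.$$
Lämmel and Shikhman (2026) introduced the disjunctive regularization $\mathrm D(t)$, which minimizes $f$ on
$$M^{\mathrm D(t)}=\left\{x \,\middle|\, 0\le\min\{F_{1,j}(x),F_{2,j}(x)\}\le t,\ j=1,\dots,\kappa\right\}.$$
This is also the feasible set of Kanzow and Schwartz (2013), but it is now treated by disjunctive optimization. Lämmel and Shikhman show that $\mathrm D(t)$ inherits the tailored linear independence constraint qualification. They also show that, generically, each C-stationary point of MPCC has a unique counterpart in $\mathrm D(t)$ with the same quadratic and biactive indices.

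These results hold for sufficiently small $t$, and they say that the regularization does not simplify the problem there. For large $t$, the disjunctions disappear from any bounded region, and a problem with convex objective and affine constraints becomes convex. The algorithm of Lämmel and Shikhman starts at $t=1$, so it may well pass through the range in between. We therefore ask:

*How long can a topological feature of MPCC survive the disjunctive regularization, and how many features are left at a given $t$?*

By Morse theory, C-stationary points of index $k$ create the $k$-dimensional homology of the lower level sets. We make the question precise by following this homology along the inclusion of a lower level set of MPCC into that of $\mathrm D(t)$.

Theorems 1 and 2 answer the first part exactly. Suppose that $r$ bounds the number of negative eigenvalues of the Lagrangian Hessians. A C-stationary point of index $r+q$ then has biactive index at least $q$. We show that homology of degree $r+q$ survives at most until
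$$t_q=\gamma_q\Lambda R,\qquad \gamma_q=\frac{\Gamma\left(\frac{q+1}{2}\right)}{\sqrt{\pi}\,\Gamma\left(\frac q2+1\right)},\tag{1}$$
and that no smaller constant will do. Here $\gamma_0=1$, $\gamma_1=2/\pi$, $\gamma_2=1/2$, and $\gamma_q\sim\sqrt{2/(\pi q)}$. Thus the two parts of the C-index, which Morse theory simply adds, play different roles. The quadratic part shifts the degree, whereas the biactive part shortens the lifespan. Theorem 3 answers the second part for convex objectives and affine constraints. A lower level set may have $2^\kappa$ components, but for fixed $\Lambda R/t$ only polynomially many classes survive.

In Section 2 we fix the terminology and collect the tools. Section 3 contains the results and their proofs. Section 4 relates them to earlier work and states their limitations.

Throughout, $\|\cdot\|$ is the Euclidean norm, gradients are column vectors, and $D^2$ denotes the Hessian. Eigenvalues are counted with multiplicity.

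## 2 Preliminaries

### 2.1 Preliminaries on MPCC and its regularizations

We set
$$u_j=\tfrac12(F_{1,j}+F_{2,j}),\qquad w_j=\tfrac12(F_{1,j}-F_{2,j}),$$
so that
$$\min\{F_{1,j},F_{2,j}\}=u_j-|w_j|,\qquad F_{1,j}F_{2,j}=u_j^2-w_j^2.\tag{2}$$
A subscript $a\in\mathbb R$ denotes the intersection of a feasible set with $\{f\le a\}$. We have $M^{\mathrm D(0)}=M$ and
$$M_a\subset M_a^{\mathrm S(t^2)}\subset M_a^{\mathrm D(t)}.$$

A function $F_{i,j}$ is *lower active* at $x$ if $F_{i,j}(x)=0$. It is *upper active* for $\mathrm D(t)$, $t>0$, if $F_{i,j}(x)=\min\{F_{1,j}(x),F_{2,j}(x)\}=t$.

**Definition 1 (LICQ and C-stationarity).** A point $x\in M$ satisfies MPCC-LICQ if the lower active gradients are linearly independent. It is C-stationary if $\nabla f(x)$ is a linear combination of them in which the two multipliers of each biactive pair have a nonnegative product.

A point $x\in M^{\mathrm D(t)}$ satisfies DISJ-LICQ if the lower and upper active gradients are linearly independent. It is C-stationary for $\mathrm D(t)$ if $\nabla f(x)$ is a linear combination of them with nonnegative coefficients for the lower and nonpositive coefficients for the upper active gradients.

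A C-stationary point of MPCC is nondegenerate if MPCC-LICQ holds, no biactive multiplier vanishes, and the Lagrangian Hessian is nonsingular on the common kernel of the active gradients. The number of negative eigenvalues of this restriction is the quadratic index. The number of biactive pairs with negative multipliers is the biactive index, and the sum of both is the C-index. For $\mathrm D(t)$, nondegeneracy requires all multipliers to be nonzero, and the biactive index counts the pairs with two upper active functions, see Jongen et al. (1997).

We shall use the cell-attachment theorem of Jongen et al. (2009) under the following assumption on $a<b$:

(CA) $M_b$ is compact and satisfies MPCC-LICQ, and its C-stationary points are nondegenerate, with pairwise distinct values different from $a$ and $b$.

Then $M_b$ arises from $M_a$, up to homotopy equivalence, by attaching one $k$-cell for each C-stationary point of C-index $k$ with value in $(a,b)$.

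**Definition 2 (Type).** Let $\Lambda>0$, and let $r\ge0$ be an integer. The MPCC has type $(\Lambda,r)$ on an open ball $B$ if for all $x\in B$:

- (T1) $\|\nabla w_j(x)\|\le\Lambda$ for $j=1,\dots,\kappa$;
- (T2) the matrix $\delta D^2f(x)+\sum_{i,j}\mu_{i,j}D^2F_{i,j}(x)$ has at most $r$ negative eigenvalues for all $\delta\ge0$ and $\mu_{i,j}\in\mathbb R$.

Condition (T1) holds if all $\|\nabla F_{i,j}\|\le\Lambda$. Condition (T2) holds with $r=0$ if $f$ is convex and the constraints are affine. More generally, it holds if $f$ is convex and the constraints are affine apart from terms in $r$ fixed variables. It bounds all quadratic indices in $B$ by $r$.

### 2.2 Preliminaries on topology and Gaussian measure

We use Čech homology $H_k$ with coefficients in $\mathbb Z_2$, and write $\widetilde H_k$ for the reduced groups. It agrees with singular homology on manifolds and polyhedra. It also commutes with intersections of decreasing sequences of compact sets, see Eilenberg and Steenrod (1952). This allows us to dispense with constraint qualifications.

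The following lemma is a variant of a classical argument, cf. Section 4.

**Lemma 1 (Partially convex constraints).** Let $B$ be the open unit ball and $h_1,\dots,h_m\in C^2(B,\mathbb R)$. Suppose that at each point of $B$ every nonnegative combination of the $D^2h_i$ has at most $d$ negative eigenvalues. If $N=\{x\in B\mid h_i(x)\le0,\ i=1,\dots,m\}$ is nonempty and compact, then $\widetilde H_k(N)=0$ for all $k\ge d$.

*Proof.* For $\ell\in\mathbb N$ put
$$G_\ell(x)=\frac1{1-\|x\|^2}+\sum_i e^{\ell h_i(x)}.$$
Since $D^2G_\ell\succeq 2I+\sum_i\ell e^{\ell h_i}D^2h_i$, this Hessian has at most $d$ nonpositive eigenvalues everywhere. That property is open in the strong $C^2$-topology, in which smooth Morse functions are dense (Hirsch, 1976). Choose such a Morse function $\widetilde G_\ell$ with $|\widetilde G_\ell-G_\ell|<1$. It has compact lower level sets, and its critical points have index at most $d$.

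Let $c=m+\max_{x\in N}(1-\|x\|^2)^{-1}$. Choose a regular value $c_\ell\in(c+1,c+2)$, and set $N_\ell=\{\widetilde G_\ell\le c_\ell\}$. Up to homotopy, $B$ arises from $N_\ell$ by attaching cells of dimension at most $d$ (Milnor, 1963). As $B$ is contractible,
$$\widetilde H_k(N_\ell)\cong H_{k+1}(B,N_\ell)=0\qquad\text{for }k\ge d.$$
Each $N_\ell$ contains $N$ in its interior and lies in the compact set
$$\left\{x\in B\,\middle|\,(1-\|x\|^2)^{-1}\le c+3,\ \ h_i(x)\le\ell^{-1}\ln(c+3),\ i=1,\dots,m\right\}.$$
These compact sets decrease to $N$. Hence a subsequence of the $N_\ell$ decreases to $N$, and continuity of Čech homology gives the claim. ∎

Let $g$ be a standard Gaussian vector in $\mathbb R^n$ with density $\varphi$. For every compact convex set $K\subset\mathbb R^n$, the inequality of McMullen (1991) for the Wills functional, in the Gaussian form of Vitale (1996), states that
$$\int_{\mathbb R^n}\max_{v\in K}\varphi(z-v)\,dz\ \le\ \exp\Big(\mathbb E\max_{v\in K}g^Tv\Big).\tag{3}$$

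## 3 Main results

Our first result places a set without high-dimensional homology between two lower level sets.

**Theorem 1 (Lifespan).** Let the MPCC have type $(\Lambda,r)$ on an open ball $B$ of radius $R$. Let $s\ge0$ and $\emptyset\ne M_a^{\mathrm D(s)}\subset B$. For every integer $q\ge0$ there is a compact set $N$ with
$$M_a^{\mathrm D(s)}\subset N\subset M_a^{\mathrm D(s+t_q)}\qquad\text{and}\qquad\widetilde H_k(N)=0\ \text{ for all }k\ge r+q,$$
where $t_q$ is given by (1). If $s=0$, then also $N\subset M_a^{\mathrm S(t_q^2)}$.

In particular, for $s=0$, $t\ge t_q$ and $k\ge r+q$, inclusion induces the zero maps
$$\widetilde H_k(M_a)\to\widetilde H_k\big(M_a^{\mathrm S(t^2)}\big),\qquad \widetilde H_k(M_a)\to\widetilde H_k\big(M_a^{\mathrm D(t)}\big).$$

Log-convexity of $\Gamma$ gives $\gamma_q\le\sqrt{2/(\pi q)}$ for $q\ge1$. Hence, at a given $t>0$, no class survives in any degree
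$$k\ \ge\ r+\frac2\pi\cdot\frac{\Lambda^2R^2}{t^2}.$$

For the proof, we replace $|w_j|$ in (2) by a smooth function whose smoothing parameter varies over the ball. Fix $q$, write $p=q+1$ and $\gamma=\gamma_q$, and define
$$\beta(z)=\gamma(1+z^2)^{-p/2},\qquad \psi(z)=\beta(z)+p\gamma z\int_0^z(1+\tau^2)^{-p/2-1}\,d\tau .$$

**Lemma 2 (Smoothing function).** For all $z\in\mathbb R$ we have
$$\psi(z)-z\psi'(z)=\beta(z),\qquad \psi''(z)=\frac{p\,\beta(z)}{1+z^2},\qquad |z|\le\psi(z)\le\sqrt{z^2+\gamma^2}.$$

*Proof.* Differentiation yields $\psi'(z)=p\gamma\int_0^z(1+\tau^2)^{-p/2-1}d\tau$, and both identities follow. As $\psi$ is even with $\psi(0)=\gamma$, it remains to consider $z>0$. The beta integral gives
$$\int_0^\infty(1+\tau^2)^{-p/2-1}d\tau=\frac{\sqrt\pi\,\Gamma\left(\frac{p+1}2\right)}{p\,\Gamma\left(\frac p2\right)}=\frac1{p\gamma}.$$
Thus $\psi(z)/z\to1$ as $z\to\infty$. Since $(\psi/z)'=-\beta/z^2<0$, we obtain $\psi(z)\ge z$.

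Next, let $\chi(z)=\sqrt{z^2+\gamma^2}$ and $E=(\chi-\psi)/z$. Then $E$ tends to zero both as $z\to0$ and as $z\to\infty$. Its derivative $E'=(\beta-\gamma^2/\chi)/z^2$ has the sign of
$$1+z^2/\gamma^2-(1+z^2)^p.$$
This expression is concave in $z^2$ and vanishes at zero. So it changes sign at most once, and then from plus to minus. Therefore $E\ge0$. ∎

On the open unit ball, we now define
$$\sigma(x)=\sqrt{1-\|x\|^2},\qquad z_j=w_j/\sigma,\qquad W_j=\sigma\,\psi(z_j).$$
Lemma 2 shows that
$$|w_j|\le W_j\le\sqrt{w_j^2+\gamma^2}.\tag{4}$$
The point of this choice is that arbitrarily many of the functions $-W_j$ together add at most $q$ directions of negative curvature.

**Lemma 3 (Negative eigenvalues).** Let $\|x\|<1$ and $\|\nabla w_j(x)\|\le1$ for all $j$. For any $\lambda_j\ge0$, the matrix
$$Q=\sum_j\lambda_j\big(\psi'(z_j)D^2w_j-D^2W_j\big),$$
evaluated at $x$, has at most $q$ negative eigenvalues.

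*Proof.* Put $A=I+xx^T/\sigma^2$. Then
$$A^{-1}=I-xx^T,\qquad\nabla\sigma=-x/\sigma,\qquad D^2\sigma=-A/\sigma.$$
With $v_j=\nabla w_j+z_jx/\sigma$ we have $\nabla z_j=v_j/\sigma$. Lemma 2 gives $\nabla W_j=\psi'(z_j)\nabla w_j+\beta(z_j)\nabla\sigma$. Differentiating again and using $\beta'=-z\psi''$, we find
$$\psi'(z_j)D^2w_j-D^2W_j=\frac{\beta(z_j)}{\sigma}\left(A-p\,\frac{v_jv_j^T}{1+z_j^2}\right).$$
Further, expanding the squares yields
$$v_j^TA^{-1}v_j=\|v_j\|^2-(x^Tv_j)^2=\|\nabla w_j\|^2+z_j^2-\big(x^T\nabla w_j-z_j\sigma\big)^2\le1+z_j^2 .$$

Hence $Q$ is a nonnegative multiple of $A-pS$, where $S$ is a convex combination of the matrices $v_jv_j^T/(1+z_j^2)$. The matrix $A^{-1/2}SA^{-1/2}$ is positive semidefinite and has trace at most one. So at most $p-1=q$ of its eigenvalues exceed $1/p$. Sylvester's law of inertia completes the proof. ∎

*Proof of Theorem 1.* After an affine change of $x$ and division of the constraints by $\Lambda R$, we may assume that $B$ is the unit ball and $\Lambda=1$. Then $t_q=\gamma$. The closed set $M_a^{\mathrm D(s)}\subset B$ is compact, so it lies in $\{\|x\|\le\varrho\}$ for some $\varrho<1$.

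Let $N$ consist of those $x\in B$ at which all the functions
$$f-a,\qquad -F_{i,j},\qquad u_j-W_j-s,\qquad \|x\|^2-\varrho^2\tag{5}$$
are nonpositive. This set is compact. By (2) and the first inequality in (4), it contains $M_a^{\mathrm D(s)}$. The second inequality in (4) gives $u_j-|w_j|\le s+\gamma$ on $N$, so $N\subset M_a^{\mathrm D(s+\gamma)}$. If $s=0$, then $0\le u_j\le\sqrt{w_j^2+\gamma^2}$ on $N$, which means $F_{1,j}F_{2,j}\le\gamma^2$.

It remains to apply Lemma 1. We write
$$D^2(u_j-W_j)=\big(D^2u_j-\psi'(z_j)D^2w_j\big)+\big(\psi'(z_j)D^2w_j-D^2W_j\big).$$
The first bracket is a linear combination of $D^2F_{1,j}$ and $D^2F_{2,j}$. Thus every nonnegative combination of the Hessians of (5) is the sum of a matrix as in (T2), a matrix as in Lemma 3, and a nonnegative multiple of $I$. It has at most $r+q$ negative eigenvalues, and Lemma 1 applies with $d=r+q$. ∎

Theorem 1 does not follow from a bound on the indices of C-stationary points. As Example 1 shows, there is no such bound.

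**Example 1 (Stationary points may persist).** Let $x=(y,b)\in\mathbb R^\kappa\times\mathbb R^\kappa$, $\varepsilon>0$, and
$$f=\tfrac12\|x\|^2,\qquad F_{1,j}=1+b_j/\varepsilon+y_j,\qquad F_{2,j}=1+b_j/\varepsilon-y_j .$$
The type is $(1,0)$. For $a=\kappa\varepsilon^2$ we may take $R=2\varepsilon\sqrt\kappa$, so all thresholds $t_q$ are as small as we like.

Nevertheless, for every $t\in(0,1)$ the point given by $y=0$ and $b_j=-\varepsilon(1-t)$ lies in $M_a^{\mathrm D(t)}$. All $2\kappa$ functions are upper active there, their gradients form a basis, and each has the coefficient $-\varepsilon^2(1-t)/2$ in $\nabla f$. So this point is a nondegenerate C-stationary point of biactive index $\kappa$. ∎

Next, we show that the constant in (1) is optimal for every $q$ and $r$, even under MPCC-LICQ.

**Theorem 2 (Sharpness).** Let $q,r\ge0$ be integers and $0<\gamma'<\gamma_q$. There exist constraints $F_{i,j}$, affine if $r=0$, and an open ball $B\supset M$ of radius $R$ with the following properties:

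- a) For every convex $f$, the MPCC has type $(1,r)$ on $B$.
- b) $M$ is homeomorphic to the sphere of dimension $r+q=n-\kappa$, and MPCC-LICQ holds on $M$.
- c) Every $M^{\mathrm D(t)}$ is compact. For $0<t\le\gamma'R$, DISJ-LICQ holds on $M^{\mathrm D(t)}$, and $M$ is a retract of $M^{\mathrm D(t)}$.

For large $a$ and $t\le\gamma'R$, the nonzero class in $\widetilde H_{r+q}(M_a)$ therefore survives in $M_a^{\mathrm D(t)}$, and hence also in $M_a^{\mathrm S(t^2)}$.

*Proof.* Let $p=q+1$ and $\gamma=\gamma_q$. Choose $\varepsilon\in(0,\gamma)$ so small that
$$R=\frac{(1+\varepsilon)^2}{1-\varepsilon/\gamma}\qquad\text{satisfies}\qquad\gamma'R<\gamma .$$
The mean of $|\theta^Ty|$ over the unit vectors $\theta\in\mathbb R^p$ equals $\gamma\|y\|$. We approximate this mean by a finite average and perturb the nodes slightly in $\mathbb R^{p+r}$. This gives unit vectors $\theta_1,\dots,\theta_m\in\mathbb R^{p+r}$, $m\ge p+r$, any $p+r$ of which are linearly independent, such that the norm
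$$\phi(v)=\frac1m\sum_{j=1}^m|\theta_j^Tv|,\qquad v=(y,z)\in\mathbb R^p\times\mathbb R^r,$$
satisfies $\big|\phi(v)-\gamma\|y\|\big|\le\varepsilon\|v\|$.

We take the variables $x=(v,b)\in\mathbb R^{p+r}\times\mathbb R^m$, abbreviate $U_j=\sqrt m\,b_j/\varepsilon$, and define $m+1$ pairs by
$$F_{1,j}=U_j+\theta_j^Tv,\qquad F_{2,j}=U_j-\theta_j^Tv,\qquad j=1,\dots,m,$$
$$F_{1,0}=\frac1m\sum_{j=1}^mU_j+\frac{\|z\|^2}{\varepsilon^2}-\gamma,\qquad F_{2,0}=F_{1,0}+1 .$$
We have $\nabla w_0=0$ and $\|\nabla w_j\|=1$ for $j\ge1$. The only nonlinear term depends on $z\in\mathbb R^r$. This proves a).

The set $M$ is given by
$$U_j=|\theta_j^Tv|,\quad j=1,\dots,m,\qquad \phi(v)+\|z\|^2/\varepsilon^2=\gamma .$$
The left-hand side of the last equation increases strictly from $0$ to $\infty$ along each ray. So $x\mapsto v/\|v\|$ maps $M$ homeomorphically onto the unit sphere of $\mathbb R^{p+r}$. On $M$ we have
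$$\|z\|\le\varepsilon,\qquad\|y\|\le1+\varepsilon\|v\|/\gamma,\qquad\|b\|\le\varepsilon\|v\|.$$
These bounds give $\|x\|<R$.

On $M^{\mathrm D(t)}$ we have $|\theta_j^Tv|\le U_j\le|\theta_j^Tv|+t$ and $0\le F_{1,0}\le t$. Consequently,
$$\gamma-t\le\phi(v)+\|z\|^2/\varepsilon^2\le\gamma+t .$$
Thus $M^{\mathrm D(t)}$ is compact. For $t<\gamma$ it contains no point with $v=0$. Hence $x\mapsto v/\|v\|$ extends to $M^{\mathrm D(t)}$ and provides a retraction onto $M$.

Finally, we verify both constraint qualifications at any point with $v\ne0$. Every active function attains the minimum of its pair. Consider a vanishing linear combination of the gradients of all functions that attain this minimum. Let $\xi$ be the direction with first component $v$ along which $U_j$ has derivative $|\theta_j^Tv|$. The gradients in question with $j\ge1$ are orthogonal to $\xi$, whereas
$$\nabla F_{1,0}^T\xi=\phi(v)+2\|z\|^2/\varepsilon^2>0.$$
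So the coefficient of $\nabla F_{1,0}$ is zero.

The $b_j$-component now shows that the coefficients in pair $j$ sum to zero. In particular, they vanish if $\theta_j^Tv\ne0$. What remains is a linear relation among the vectors $\theta_j$ orthogonal to $v$. There are fewer than $p+r$ of these, so the relation is trivial. ∎

We now return to C-stationary points. The first consequence limits the range of $t$ in which $\mathrm D(t)$ can mirror MPCC.

**Corollary 1 (Range of the parameter).** Let the MPCC have type $(\Lambda,r)$ on an open ball $B\supset M_a\neq\emptyset$ of radius $R$. Assume that MPCC-LICQ holds on $M_a$ and that $a$ is not the value of a C-stationary point. Let $\widetilde H_k(M_a)\ne0$ for some $k\ge r$, put $T=t_{k-r}$, and let $M_a^{\mathrm D(T)}$ be compact. Then there is $t\in(0,T]$ such that DISJ-LICQ fails at a point of $M_a^{\mathrm D(t)}$, or $\mathrm D(t)$ has a C-stationary point with value $a$.

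*Proof.* First, $M_a$ is a topological manifold with boundary. Indeed, by MPCC-LICQ the active functions are part of a local coordinate system. Hence $M$ is locally parametrized by the $w_j$ of the biactive pairs and by the remaining free coordinates, which are $n-\kappa$ parameters in total. At a point with $f=a$, either a free partial derivative of $f$ is nonzero, or a biactive pair has multipliers of strictly opposite signs. In both cases $f$ is locally strictly monotone in one parameter and can replace it.

Being a compact manifold, $M_a$ is a retract of one of its neighborhoods. By compactness, it is a retract of $M_a^{\mathrm D(\varepsilon)}$ for some $\varepsilon\in(0,T)$.

Suppose that the assertion is false. Put $K=M_a^{\mathrm D(T)}$ and $\Phi=\max_j\min\{F_{1,j},F_{2,j}\}$. At a point $x$ with $\Phi(x)>0$, call a vector $\xi$ admissible if:

- $\nabla F_{i,j}(x)^T\xi>0$ for the lower active functions;
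- $\nabla F_{i,j}(x)^T\xi<0$ for the functions that are upper active for $\mathrm D(\Phi(x))$;
- $\nabla f(x)^T\xi<0$ in case $f(x)=a$.

By Gordan's theorem, admissible vectors exist at each $x\in K\setminus M_a$. They form a convex cone and remain admissible at nearby points. A partition of unity therefore gives a smooth, compactly supported vector field that vanishes on $M_a$, is admissible wherever it is nonzero, and is nonzero on $K\cap\{\Phi\ge\varepsilon\}$.

Its forward flow preserves $K$ and does not increase $\Phi$. On the compact set $K\cap\{\Phi\ge\varepsilon\}$, it decreases $\Phi$ at a rate bounded away from zero. After a finite time it thus maps $K$ into $M_a^{\mathrm D(\varepsilon)}$, while fixing $M_a$. Hence $M_a$ is a retract of $K$, and $\widetilde H_k(M_a)\to\widetilde H_k(K)$ is injective. This contradicts Theorem 1. ∎

Let us apply this to the whole feasible set. Suppose that $M\subset B$ is nonempty and satisfies MPCC-LICQ, that $d=n-\kappa\ge\max\{r,1\}$, and that $M^{\mathrm D(t_{d-r})}$ is compact. Then $M$ is a closed $d$-manifold, so $\widetilde H_d(M)\ne0$. Taking $a$ large, we conclude that **DISJ-LICQ fails somewhere for some $t\le\gamma_{d-r}\Lambda R$.** By Theorem 2, this constant is optimal as well.

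The second consequence concerns MPCC itself. It is a mountain pass theorem whose height bound improves as the index grows.

**Corollary 2 (Saddle points of high index).** Let the MPCC have type $(\Lambda,r)$ on an open ball $B\supset M_a\neq\emptyset$ of radius $R$. Let $k\ge r$ and $t=t_{k-r}$. Suppose that there is a retraction $\pi:M^{\mathrm D(t)}\to M$ with $f\circ\pi\le f+Lt$ for some $L>0$, and that (CA) holds for $a$ and $b=a+Lt$. Then MPCC has at least $\dim\widetilde H_k(M_a)$ C-stationary points of C-index $k+1$ with values in
$$\big(a,\ a+\gamma_{k-r}L\Lambda R\big).$$

*Proof.* By means of $\pi$, the inclusion $M_a\subset M_b$ factors through $M_a^{\mathrm D(t)}$. By Theorem 1, it vanishes on $\widetilde H_k$. So $H_{k+1}(M_b,M_a)\to\widetilde H_k(M_a)$ is surjective, and at least $\dim\widetilde H_k(M_a)$ cells of dimension $k+1$ are attached. ∎

Such a retraction exists, for instance, if $f$ is Lipschitz and the constraints are affine with linearly independent gradients. One takes $\pi(x)=x-\sum_j\min\{F_{1,j}(x),F_{2,j}(x)\}\,\xi_j$, where $\nabla F_{i,l}^T\xi_j=\delta_{jl}$.

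We turn to the number of surviving classes. It may be exponential before regularization: the pairs $(x_j,\kappa^{-1/2}-x_j)$ define $2^\kappa$ isolated points in the closed unit ball, with $\Lambda=1$.

**Theorem 3 (Number of surviving classes).** Let $f$ be convex and the constraints affine with $\|\nabla w_j\|\le\Lambda$. Let $M_a\neq\emptyset$ lie in a ball of radius $R$. Then for all $t>0$,
$$\sum_{k\ge0}\operatorname{rank}\Big(H_k(M_a)\to H_k\big(M_a^{\mathrm D(t)}\big)\Big)\ \le\ 2\,(4\kappa)^{32\Lambda^2R^2/t^2}.$$

*Proof.* As before, we normalize to $\Lambda=R=1$ with the ball centered at the origin. Define
$$\|y\|_w=\max_j|\nabla w_j^Ty|,\qquad P=\operatorname{conv}\{\pm\nabla w_1,\dots,\pm\nabla w_\kappa\},\qquad V(y)=\min_{x\in M_a}\|y-x\|_w .$$
The seminorm $\|\cdot\|_w$ is the support function of $P$.

*Step 1: up to homotopy, the inclusion factors through $\Omega=\{V<t\}$.* Let $\bar x=\sum_i\lambda_ix^i$ be a convex combination of points $x^i\in M_a$ that satisfy $\|x^i-y\|_w\le t$ for a common $y$. By convexity, $f(\bar x)\le a$ and all constraint functions are nonnegative at $\bar x$. Since $u_j=|w_j|$ on $M$, we also have
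$$u_j(\bar x)-|w_j(\bar x)|\le\sum_i\lambda_i|w_j(x^i)-w_j(\bar x)|\le\Big(\sum_i\lambda_i\big(w_j(x^i)-w_j(y)\big)^2\Big)^{1/2}\le t .$$
The middle step uses the Cauchy–Schwarz inequality and the fact that the mean minimizes the mean square deviation. Thus $\bar x\in M_a^{\mathrm D(t)}$.

Take a locally finite partition of unity $(\lambda_i)$ on $\Omega$, subordinate to sets $\{y\mid\|y-x^i\|_w<t\}$ with $x^i\in M_a$. Then $\rho(y)=\sum_i\lambda_i(y)x^i$ maps $\Omega$ continuously into $M_a^{\mathrm D(t)}$. For $y\in M_a$, the segment from $y$ to $\rho(y)$ consists of convex combinations of the above kind. Hence $\rho|_{M_a}$ is homotopic to the inclusion.

*Step 2: smoothing.* Put $\omega=\sqrt{2\ln(4\kappa)}$ and $\varepsilon=t/(8\omega)$. The usual Gaussian maximum and tail bounds give
$$\mathbb E\|g\|_w\le\sqrt{2\ln(2\kappa)}<\omega,\qquad \mathbb P(\|g\|_w>\omega)\le\kappa e^{-\omega^2/2}=\tfrac14 .$$
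The function $V$ is $1$-Lipschitz with respect to $\|\cdot\|_w$, so $\nabla V\in P$ almost everywhere. Therefore the smooth function $V_\varepsilon(y)=\mathbb E\,V(y+\varepsilon g)$ satisfies $|V_\varepsilon-V|<\varepsilon\omega$ and $\nabla V_\varepsilon\in P$.

Gaussian integration by parts gives $D^2V_\varepsilon(y)=\varepsilon^{-1}\mathbb E\big[\nabla V(y+\varepsilon g)\,g^T\big]$. For every orthogonal matrix $O$, it follows that
$$\operatorname{tr}\big(OD^2V_\varepsilon(y)\big)\le\varepsilon^{-1}\mathbb E\|O^Tg\|_w\le\omega/\varepsilon .$$
So the absolute values of the eigenvalues of $D^2V_\varepsilon(y)$ sum to at most $\omega/\varepsilon$. Consequently,
$$\big|\det\big(I+t^{-1}D^2V_\varepsilon(y)\big)\big|\le e^{\omega/(\varepsilon t)}.\tag{6}$$

*Step 3: a Morse function with few critical points.* For $\zeta\in\mathbb R^n$ consider
$$G_\zeta(y)=\tfrac t2\|y\|^2+V_\varepsilon(y+\varepsilon\zeta),\qquad \Psi(z)=z+(\varepsilon t)^{-1}\nabla V_\varepsilon(\varepsilon z).$$
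Under $z=y/\varepsilon+\zeta$, the critical points of $G_\zeta$ correspond to the solutions of $\Psi(z)=\zeta$, and $D^2G_\zeta(y)=tD\Psi(z)$. By Sard's theorem, $G_\zeta$ is a Morse function for almost all $\zeta$.

Note that $z-\Psi(z)\in(\varepsilon t)^{-1}P$. The area formula, (6) and (3) yield
$$\mathbb E\,\#\Psi^{-1}(g)=\int|\det D\Psi(z)|\,\varphi(\Psi(z))\,dz\le e^{2\omega/(\varepsilon t)}=(4\kappa)^{32/t^2}.$$
By Markov's inequality, twice this bound is exceeded with probability at most $1/2$. Hence there is $\zeta$ with $\|\zeta\|_w\le\omega$ such that $G_\zeta$ is a Morse function with at most $2(4\kappa)^{32/t^2}$ critical points.

For this $\zeta$ we have $|V_\varepsilon(y+\varepsilon\zeta)-V(y)|<2\varepsilon\omega=t/4$ for all $y$. Thus $G_\zeta<3t/4$ on $M_a$, and $G_\zeta(y)\le3t/4$ implies $V(y)<t$. For a regular value $c$ slightly below $3t/4$, we obtain
$$M_a\subset\{G_\zeta\le c\}\subset\Omega .$$
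The set in the middle is compact. By the Morse inequalities, the sum of its Betti numbers is at most the number of critical points of $G_\zeta$. By Step 1, the maps in the theorem factor through its homology. ∎

**Example 2 (Order of the exponent).** Let $n=\kappa$, $f=\|x\|^2$, $F_{1,j}=x_j$ and $F_{2,j}=1-x_j$. Then $\Lambda=1$, and MPCC-LICQ holds. For a positive integer $a$, the set $M_a$ consists of the binary vectors with at most $a$ ones, and any $R>\sqrt a$ will do.

For $t<1/2$, these vectors lie in different components of $M_a^{\mathrm D(t)}$. So at least $\binom\kappa a$ classes survive, while $\Lambda^2R^2/t^2$ can be taken arbitrarily close to $4a$. Letting $\kappa\to\infty$, we see that the constant $32$ in Theorem 3 cannot be replaced by any number below $1/4$. ∎

## 4 Comparison to the existing literature

The results of Lämmel and Shikhman (2026) on $\mathrm D(t)$ are local and concern $t\to0$. The same is true for their analysis of the Scholtes regularization. In the latter, Lämmel and Shikhman (2025) propose to study whether the lower level sets of MPCC and its regularization are homotopy equivalent. Theorem 1 gives a parameter from which on the inclusion cannot be such an equivalence, whenever $\widetilde H_{r+q}(M_a)\ne0$. Together with Theorem 2, it shows that $\mathrm D(t)$ and $\mathrm S(t^2)$ have exactly the same worst-case threshold in every degree $k\geq r$. We are not aware of earlier bounds of this kind for a regularization of MPCC.

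The closest general result known to us is due to Balitskiy et al. (2024). They bound the lifespan of a class of degree $q$ in the neighborhoods of a compact subset of a Banach space by its $q$-th Kolmogorov width. For convex $f$ and affine constraints, this can be combined with Step 1 above and the width estimates of Carl and Pajor (1988). The resulting threshold has order
$$\Lambda R\sqrt{\ln(1+\kappa/q)/q},\qquad 1\le q\le\kappa.$$
The logarithm cannot be removed from these widths, see Garnaev and Gluskin (1984). For fixed $q$, that route therefore gives no decay in $q$ as $\kappa\to\infty$. Theorem 1 removes the dependence on $\kappa$, determines the constant, and covers nonlinear data. In spirit, it belongs to the theorems without dimension of Adiprasito et al. (2020).

The mechanism of Lemma 1 is taken from the theory of $p$-convexity, see Sha (1986) and Wu (1987). The matrices $I-p\,\theta\theta^T$ with $\|\theta\|=1$ appear in Harvey and Lawson (2013) as extreme rays of the cone of $p$-positive matrices. Lemma 3 produces matrices in this cone with respect to $A$ instead of $I$. Note that $A/\sigma^2$ is the hyperbolic metric in the Beltrami–Klein model. The function $\psi$ is the convolution of $|\cdot|$ with a rescaled Student density, so it is a smoothing of the type studied by Chen and Mangasarian (1996). For $q=0$ it is the familiar $\sqrt{1+z^2}$. The new step is to couple its degrees of freedom with the homological degree, and its smoothing parameter with the position in the ball.

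In degree zero, a bound of the order in Theorem 3 also follows from Sudakov's inequality for covering numbers. A cover by $m$ convex sets, however, only gives the bound $\binom m{k+1}$ in degree $k$. Theorem 3 avoids this loss. Controlling a function by the Gaussian width of its set of gradients is an idea of Eldan (2018), and the count in Step 3 is a Kac–Rice argument. Lotz (2019) uses the Gaussian width in persistent homology for a different purpose, namely dimension reduction.

Finally, we state the limitations of our results. They describe lower level sets and make no claim about the iterates of a particular solver. Theorem 1 is informative only if $r$ is small compared with $n$. Its constant is optimal under (T1), which restricts only the differences $\nabla F_{1,j}-\nabla F_{2,j}$. We do not know the optimal constant when all gradients $\nabla F_{i,j}$ are bounded by $\Lambda$. The best constant in the exponent of Theorem 3 also remains open, and lies between $1/4$ and $32$.
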